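# SHARP LIMITS FOR INERTIAL FORWARD-BACKWARD SPLITTING IN $L^p$ WITH APPLICATION TO WAVELET SIGNAL RECOVERY

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study Halpern-type inertial forward-backward splitting in $L^p(0,1)$, $1<p<\infty$. The penalty is convex, minimal at the origin and separable in the Haar basis, and the forward operator acts pointwise with slopes in $[\mu,L]$, $0<\mu<L$. All such problems satisfy the hypotheses of Cholamjiak and Shehu in an equivalent norm if and only if $|1-2/p|<\sqrt{\mu/L}$. In this range we find the optimal step size bound, and outside it a solution in $L^p$ need not exist. In the same range, for least squares problems with step $1/L$, every constant inertia $\beta<\min\{p-1,1/(p-1)\}$ is admissible without a safeguard. For $p>2$ this condition is asymptotically sharp as $\beta\to1$ with $\mu/L=o(1-\beta)$. All lower bounds come from one set and one Haar projection.

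*Keywords*: inertial term; forward-backward splitting; Haar system; martingale transform; renorming; lower bound

*MSC 2020*: 47H06, 47J25, 46B03, 60G42

## 1. Introduction

Let $X$ be a real Banach space, and let $A\colon X\to X$ and $B\colon X\to2^X$. We are concerned with finding $z\in X$ such that

$$0\in Az+Bz.\tag{1.1}$$

Forward-backward splitting iterates the map $T_r=(I+rB)^{-1}(I-rA)$. López et al. [14] obtained strong convergence for accretive operators by adding a Halpern anchor. Cholamjiak and Shehu [8] then added an inertial step. With its two error terms merged into one, their method is

$$\begin{cases}y_n=x_n+\beta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nx_0+(1-\alpha_n)(T_{r_n}y_n+e_n),\quad n\geqslant1,\end{cases}\tag{1.2}$$

and the inertia is restricted by the safeguard

$$\beta_n\|x_n-x_{n-1}\|\leqslant\varepsilon_n,\tag{1.3}$$

where $\varepsilon_n=o(\alpha_n)$. They proved strong convergence, for suitable parameters, under the following hypothesis.

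**(H)** $X$ is uniformly convex and $q$-uniformly smooth, $A$ is inverse strongly accretive of order $q$, $B$ is $m$-accretive, and (1.1) has a solution.

The model spaces for (H) are the spaces $L^p$. However, the application to signal recovery in [8, Theorem 4.3] is confined to Hilbert spaces, as are its predecessors [9], [10]. It concerns the problem

$$\min_x\ h(A_1x)+\tfrac12\|A_2x-y\|^2,\tag{1.4}$$

where $A_1$ is an orthonormal transform. Even for the Haar transform, the subdifferential of the penalty need not be accretive in $L^p$ when $p\neq2$. This raises the question of how far the application can follow the theory into $L^p$.

We answer it when $A_1$ is the Haar transform, $h$ is separable, and $A_2$ is multiplication by $\sqrt b$ with $\mu\leqslant b\leqslant L$. This models a variable sensor gain or noise level, and it includes inpainting when $\mu=0$. Our lower bounds apply to any larger class of problems. Our convergence results do not cover general operators $A_2$. Throughout,

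$$\eta=\Big|1-\frac2p\Big|,\qquad \Lambda=\frac{1+\eta}{1-\eta}=\max\Big\{p-1,\frac1{p-1}\Big\},\qquad\gamma=\frac12\Big(\Lambda+\frac1\Lambda\Big)=\frac{1+\eta^2}{1-\eta^2},$$

$$\delta=\frac\mu L,\qquad\mu_p=\frac{\mu-\eta^2L}{1-\eta^2},\qquad L_p=\frac{L-\eta^2\mu}{1-\eta^2}.$$

**Contribution.** For this class of problems, made precise in Assumption 3.1, we prove the following.

- ▷ *The exact range of exponents.* If $\eta<\sqrt\delta$, then (H) holds in an equivalent norm on $L^p$ (Theorem 3.1). If $p\ne2$ and $\eta\geqslant\sqrt\delta$, some least squares problem has no solution in $L^p$, and for $p>2$ its data are bounded (Theorem 4.1).
- ▷ *The optimal step size bound.* For $\eta<\sqrt\delta$, the safeguarded method converges for steps in any compact subset of $(0,2/L_p)$. For $p\neq2$ it can diverge with any constant step above $2/L_p$, and with every constant step if $\eta>\sqrt\delta$ (Theorem 4.2). For each $p>2$, inpainting by weighted soft thresholding can converge in $L^2$ and blow up in $L^p$ (Corollary 4.1).
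- ▷ *Constant inertia.* For least squares problems with $\eta<\sqrt\delta$ and step $1/L$, every constant inertia $\beta<1/\Lambda$ is admissible without (1.3), and Nesterov's value gives an accelerated rate in $L^p$ (Theorem 3.2). For $p>2$ the condition on $\beta$ is asymptotically sharp as $\beta\to1$ and $\delta/(1-\beta)\to0$ (Theorem 4.3).

The results rest on the fact that the products $Mc$, where $M$ is a Haar multiplier with symbol in $[0,1]$ and $|c|\leqslant1$ is a function, have joint spectral radius exactly $\gamma$ on $L^p$. The closest earlier result we know is due to Choi [7], who found the best constant $c_p$ for a single such multiplier. His asymptotic formula gives $c_p-\gamma\to\frac12\log\cosh1>0$ as $p\to\infty$, so estimating one step at a time does not give the exact range. Forward-backward minimization in Banach spaces was studied in [4], with an iteration adapted to the norm. Renormings of $L^p$ that improve the Haar system in a different respect appear in [1].

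With $K=\sqrt{L/\mu}$, our range is $2K/(K+1)<p<2K/(K-1)$. This is the critical interval of the planar Beltrami equation [2], [3], and our solvability statement is a martingale counterpart of that theory. Our example adapts Burkholder's extremal martingales [5] and Faraco's staircase laminates [12]. We also use the norm construction of Rota and Strang [17], interpolation with a Hilbert space as in [16], and the multipliers of Zames and Falb [18] in the weighted form of [13].

## 2. Preliminaries

We use the definitions of uniform convexity, $q$-uniform smoothness and the duality mapping $j_q$ given in [8]. An operator $A$ is *inverse strongly accretive of order $q$* if $\langle Ax-Ay,j_q(x-y)\rangle\geqslant\alpha\|Ax-Ay\|^q$ for some $\alpha>0$ and all $x,y$. An operator $B$ is *$m$-accretive* exactly when all resolvents $J_r=(I+rB)^{-1}$, $r>0$, are everywhere defined and nonexpansive.

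We write $L^p$ for the real space $L^p(0,1)$, $1<p<\infty$, and put $p'=p/(p-1)$ and $\langle x,y\rangle=\int_0^1xy$. Let $\{h_k\}_{k\geqslant0}$ be the orthonormal Haar system, with $h_0=\mathbf 1$, and let $\hat x(k)=\langle x,h_k\rangle$. We denote by $\mathcal M$ the set of operators $x\mapsto\sum_km_k\hat x(k)h_k$ with all $m_k\in[0,1]$. It contains $I$ and is closed under products. A bounded function is identified with the operator of multiplication by it.

The first lemma is Burkholder's inequality for differentially subordinate martingales in a Hilbert space, specialized to Haar series. Here $|\cdot|$ is the Euclidean norm.

**Lemma 2.1** ([5])**.** *If $V,W\in L^p(0,1;\mathbb R^N)$ and $|\hat V(k)|\leqslant|\hat W(k)|$ for all $k$, then $\|V\|_p\leqslant\Lambda\|W\|_p$. In particular, every $M\in\mathcal M$ has norm at most $\Lambda$ on $L^p$.*

**Lemma 2.2** ([6])**.** *Let $0<\vartheta<1$. A linear map between two compatible couples of complex Banach spaces, with endpoint norms $C_0$ and $C_1$, has norm at most $C_0^{1-\vartheta}C_1^\vartheta$ between the complex interpolation spaces. If $1\leqslant s_0<\infty$, $1\leqslant s_1\leqslant\infty$ and $1/s=(1-\vartheta)/s_0+\vartheta/s_1$, then, isometrically,*

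$$[L^{s_0},L^{s_1}]_\vartheta=L^s,\qquad[\ell^2_{s_0}(X_0),\ell^2_{s_1}(X_1)]_\vartheta=\ell^2_s([X_0,X_1]_\vartheta),$$

*where $\ell_s^2(X)$ is $X\times X$ with the $\ell_s$ norm.*

**Lemma 2.3** (Poincaré; see [11, Chapter 8])**.** *Let complex numbers satisfy $s_{n+1}=a_ns_n+b_ns_{n-1}$, with $a_n\to a$, $b_n\to b$ and $s_n\neq0$ for large $n$. If the roots of $\zeta^2=a\zeta+b$ have different moduli, then $s_{n+1}/s_n$ converges to one of them.*

## 3. Approximation method

We first describe the operators and the iteration.

**Assumption 3.1.** Let $0\leqslant\mu<L$.

(a) $(Ax)(t)=a(t,x(t))$, where $a$ is measurable in $t$, $a(\cdot,0)\in L^p$, and
$$\mu\leqslant\frac{a(t,u)-a(t,v)}{u-v}\leqslant L\quad\text{for }u\neq v.$$

(b) $Bx=\{v\in L^p\colon\hat v(k)\in\partial\phi_k(\hat x(k))\text{ for all }k\}$, where each $\phi_k\colon\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, with $\phi_k(0)=0$.

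The *least squares case* is $Ax=bx-d$, with $\mu\leqslant b\leqslant L$ and $d\in L^p$. The choice $\phi_k(s)=\omega_k|s|$ gives soft thresholding.

**Algorithm 3.1**

*Step 0*: Take $x_0,x_1\in L^p$, steps $r_n>0$, weights $\alpha_n\in[0,1)$ with $\alpha_n\to0$, and errors with $\|e_n\|_p\to0$. Put $n=1$.

*Step 1*: Select $\beta_n\in[0,1)$.

*Step 2*: Obtain $x_{n+1}$ from (1.2), increase $n$ by one, and return to Step 1.

Remark 3.1. The resolvent $J_r$ applies $\operatorname{prox}_{r\phi_k}$ to the $k$th Haar coefficient. These scalar maps are nondecreasing and nonexpansive, and they fix $0$. Hence $J_r$ is defined on all of $L^p$, by Lemma 2.1. Put $m_\pm=(L\pm\mu)/2$. For all $x,y\in L^p$ there are $M\in\mathcal M$ and a measurable $c$ with $|c|\leqslant1$ such that

$$J_rx-J_ry=M(x-y),\qquad Ax-Ay=(m_++m_-c)(x-y).\tag{3.1}$$

Note that $\mu_p=m_+-\gamma m_-$ and $L_p=m_++\gamma m_-$. We set

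$$\Theta(r)=|1-rm_+|+r\gamma m_-=\max\{1-r\mu_p,\ rL_p-1\}.$$

**3.1. Convergence analysis.** The main estimate is obtained by applying Lemma 2.1 once, to a whole orbit.

**Lemma 3.1.** *For every $\Gamma>\gamma$ there is a constant $C$ such that*

$$\|M_nc_n\cdots M_1c_1f\|_p\leqslant C\,\Gamma^n\|f\|_p$$

*for all $n\geqslant1$, $f\in L^p$, $M_j\in\mathcal M$ and real measurable $c_j$ with $|c_j|\leqslant1$.*

Proof. Put $s=\sqrt{1-\Gamma^{-2}}$ and $\kappa=\sqrt{(1-s)/(1+s)}$. Then $\frac12(\kappa+1/\kappa)=\Gamma>\gamma$, so $\kappa\Lambda<1$. Define $f_0=f$, $u_j=\Gamma^{-1}c_jf_{j-1}$ and $f_j=M_ju_j$. Consider the $\mathbb R^n$-valued functions

$$F=(f_1,\dots,f_n),\quad U=(u_1,\dots,u_n),\quad V=U-(1+s)F,\quad W=U-(1-s)F.$$

For $m\in[0,1]$ we have $|1-(1+s)m|\leqslant1-(1-s)m$. Thus Lemma 2.1 gives $\|V\|_p\leqslant\Lambda\|W\|_p$. On the other hand, $|U|^2\leqslant\Gamma^{-2}(|F|^2+f^2)$ pointwise, and so

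$$(1+s)|W|^2-(1-s)|V|^2=2s\big(|U|^2-\Gamma^{-2}|F|^2\big)\leqslant2sf^2.$$

Therefore $|W|\leqslant\kappa|V|+|f|$, which yields $\|W\|_p\leqslant\|f\|_p/(1-\kappa\Lambda)$. Since $2sF=W-V$, we obtain

$$\|f_n\|_p\leqslant\|F\|_p\leqslant\frac{1+\Lambda}{2s(1-\kappa\Lambda)}\|f\|_p.\qquad\square$$

**Lemma 3.2.** *For every $\Gamma>\gamma$ there is an equivalent norm $\|\cdot\|_*$ on $L^p$, uniformly convex and $q$-uniformly smooth for some $q\in(1,2]$, such that*

$$\|Mx\|_*\leqslant\|x\|_*,\qquad\|cx\|_*\leqslant\Gamma\|x\|_*\qquad(M\in\mathcal M,\ |c|\leqslant1).\tag{3.2}$$

Proof. For $p=2$ take the usual norm. Otherwise choose $p_1$ and $\vartheta\in(0,1)$ with $1/p=(1-\vartheta)/2+\vartheta/p_1$, where $p_1$ is so close to $p$ that its constant $\gamma$ is still below $\Gamma$. On complex $L^{p_1}$ put

$$\mathcal N(x)=\sup\Gamma^{-n}\|M_nc_n\cdots M_1c_1M_0x\|_{p_1}.$$

The supremum is over $n\geqslant0$ and all $M_j$, $c_j$ as in Lemma 3.1. That lemma, applied to real and imaginary parts, shows that $\mathcal N$ is an equivalent norm. It satisfies (3.2), because $\mathcal M$ contains $I$ and is closed under products.

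By Lemma 2.2, $[L^2,(L^{p_1},\mathcal N)]_\vartheta$ is complex $L^p$ with an equivalent norm $\|\cdot\|_*$ satisfying (3.2). The map $(x,y)\mapsto(x+y,x-y)$ has norm $\sqrt2$ on $\ell_2^2(L^2)$. It has norm $1$ from $\ell_1^2(X)$ to $\ell_\infty^2(X)$ for every $X$. Interpolating, with $q=2/(1+\vartheta)$, gives

$$\Big(\frac{\|x+y\|_*^{q'}+\|x-y\|_*^{q'}}2\Big)^{1/q'}\leqslant\big(\|x\|_*^q+\|y\|_*^q\big)^{1/q}.$$

For unit vectors this reads $\|x+y\|_*^{q'}+\|x-y\|_*^{q'}\leqslant2^{q'}$, which implies uniform convexity. The inequality also bounds the modulus of smoothness at $\tau$ by $(1+\tau^q)^{1/q}-1\leqslant\tau^q/q$. Finally, restrict the norm to real functions. □

**Theorem 3.1.** *Let Assumption 3.1 hold, and suppose that $\eta<\sqrt\delta$.*

(i) *Problem* (1.1) *has exactly one solution $z\in L^p$, and* (H) *holds in an equivalent norm on $L^p$.*

(ii) *If $0<\liminf r_n\leqslant\limsup r_n<2/L_p$ and $\beta_n\|x_n-x_{n-1}\|_p\to0$, then the iterates of Algorithm 3.1 converge to $z$ in $L^p$.*

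(iii) *For $0<r<2/L_p$ and $x\in L^p$, we have $\limsup\|T_r^nx-z\|_p^{1/n}\leqslant\Theta(r)<1$.*

Proof. The hypothesis says that $\mu_p>0$. Take $\Gamma>\gamma$ with $m_+-\Gamma m_->0$, and use the norm of Lemma 3.2. By (3.1), every $J_r$ is nonexpansive, so $B$ is $m$-accretive. Also,

$$\langle Ax-Ay,j_q(x-y)\rangle\geqslant(m_+-\Gamma m_-)\|x-y\|_*^q\geqslant\frac{m_+-\Gamma m_-}{(m_++\Gamma m_-)^q}\|Ax-Ay\|_*^q$$

and

$$\|T_rx-T_ry\|_*\leqslant\big(|1-rm_+|+r\Gamma m_-\big)\|x-y\|_*.\tag{3.3}$$

For each $r>0$, the solutions of (1.1) are the fixed points of $T_r$. Since $T_{1/m_+}$ is a strict contraction, (i) follows. Letting $\Gamma\downarrow\gamma$ in (3.3) gives (iii).

For (ii), take $\Gamma$ so close to $\gamma$ that the constant in (3.3) at $r=r_n$ is at most some $\theta<1$ for all large $n$. Then (1.2) gives $\|x_{n+1}-z\|_*\leqslant\theta\|x_n-z\|_*+o(1)$, and hence $x_n\to z$. □

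**3.2. Inertia without a safeguard.** In the least squares case the safeguard can be removed. Note that $\beta<1/\Lambda$ is equivalent to $\eta<(1-\beta)/(1+\beta)$.

**Theorem 3.2.** *Let Assumption 3.1 hold with $Ax=bx-d$. Suppose that $\eta<\sqrt\delta$ and $r_n=1/L$.*

(i) *If $\beta_n\to\beta\in[0,1/\Lambda)$, then the iterates of Algorithm 3.1 converge to $z$ in $L^p$.*

(ii) *If $\alpha_n=0$, $e_n=0$ and $\beta_n=(1-\sqrt\delta)/(1+\sqrt\delta)$, which is Nesterov's value* [15], *then*

$$\limsup_{n\to\infty}\|x_n-z\|_p^{1/n}\leqslant\max\Big\{\sqrt{1-\sqrt\delta},\ \frac{1-\sqrt\delta}{1-\eta}\Big\}.\tag{3.4}$$

Proof. After decreasing $\mu$ if necessary, we may assume that $\eta<\sqrt\delta\leqslant(1-\beta)/(1+\beta)$. No change is needed in (ii).

*Step 1: A multiplier.* Put

$$Y(w)=(1+\beta)w-\beta w^2,\qquad a_1=\tfrac12(1-\delta)(1+\beta),\qquad a_2=a_1^2-(1-\delta)\beta.$$

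The restriction on $\delta$ gives $a_2\geqslant0$. We have $1-(1-\delta)Y(w)=(1-a_1w)^2-a_2w^2$. Taking $w=1$ and using $a_1<1$, we see that $a_1+\sqrt{a_2}<1$. On the disc $|w|<1/(a_1+\sqrt{a_2})$ define

$$Z(w)=(1-a_1w)\sqrt{1-\frac{a_2w^2}{(1-a_1w)^2}},\qquad H(w)=1-Z(w)=\sum_{j\geqslant1}H_jw^j.$$

The Taylor coefficients of $1-\sqrt{1-u}$ are nonnegative, so all $H_j\geqslant0$. Since $Z(1)=\sqrt\delta>\eta$, we can choose $\rho\in(0,1)$ with

$$\rho^2>a_1+\sqrt{a_2},\qquad Z(1/\rho)>\eta.\tag{3.5}$$

Then $Z(\rho^{-2})>0$, so $H(1)\leqslant H(\rho^{-2})<1$. With $\chi=H(1/\rho)<1-\eta$, the number $\kappa=\chi/(2-\chi)$ satisfies $\kappa\Lambda<1$.

For a formal power series $u=\sum u_nw^n$, write $[u]_N^2=\sum_{n=0}^N\rho^{-2n}|u_n|^2$. If $\Psi$ is analytic near the disc $|w|\leqslant1/\rho$, then truncating $u$ and using Parseval's identity gives

$$[\Psi u]_N\leqslant\max_{|w|\leqslant1/\rho}|\Psi(w)|\ [u]_N.\tag{3.6}$$

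*Step 2: The backward step.* Suppose first that $\alpha_n=0$, $e_n=0$ and $\beta_n=\beta$. Put $c=1-b/L\in[0,1-\delta]$ and $f_n=x_{n+2}-z$. For $n\geqslant0$ the iteration says that

$$f_n+g_n=c\big((1+\beta)f_{n-1}-\beta f_{n-2}\big),\qquad g_n\in L^{-1}(Bx_{n+2}+Az).$$

The series $f=\sum_{n\geqslant0}f_nw^n$ and $g=\sum_{n\geqslant0}g_nw^n$ therefore satisfy

$$g+(1-cY)f=R,\qquad R=c\big((1+\beta)f_{-1}-\beta f_{-2}-\beta f_{-1}w\big).\tag{3.7}$$

Fix $k$, and put $s_n=\hat f_n(k)$ and

$$\varphi(s)=L^{-1}\big(\phi_k(\hat z(k)+s)-\phi_k(\hat z(k))+\widehat{Az}(k)\,s\big).$$

This function is convex and vanishes at $0$. It is nonnegative because $-Az\in Bz$. Moreover, $\hat g_n(k)\in\partial\varphi(s_n)$. The subgradient inequality and $\sum H_j\leqslant1$ give

$$\hat g_n(k)\Big(s_n-\sum_{j=1}^nH_js_{n-j}\Big)\geqslant\varphi(s_n)-\sum_{j=1}^nH_j\varphi(s_{n-j}).$$

Multiply by $\rho^{-2n}$ and sum over $0\leqslant n\leqslant N$. The right side becomes at least $(1-H(\rho^{-2}))\sum_{n\leqslant N}\rho^{-2n}\varphi(s_n)\geqslant0$. For $V=Zf-g$ and $W=Zf+g$, this means that $[\hat V(k)]_N\leqslant[\hat W(k)]_N$. By Lemma 2.1,

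$$\big\|[V]_N\big\|_p\leqslant\Lambda\big\|[W]_N\big\|_p.\tag{3.8}$$

*Step 3: The forward step.* Fix $t\in(0,1)$. Put $\tau=c(t)/(1-\delta)\in[0,1]$ and $S=1-c(t)Y=1-\tau+\tau Z^2$. For $|w|\leqslant1/\rho$ we have $|1-Z|\leqslant\chi$. Hence both $Z$ and $1/Z$ lie in the disc $\{\zeta\colon|1-\zeta|\leqslant\kappa|1+\zeta|\}$. So does their convex combination $S/Z=(1-\tau)/Z+\tau Z$. Thus $\Psi=(Z-S)/(Z+S)$ is analytic and $|\Psi|\leqslant\kappa$ for $|w|\leqslant1/\rho$.

By (3.7), $W=\Psi(V+R)+R$. Now (3.6) gives $[W]_N\leqslant\kappa[V]_N+2[R]_1$ almost everywhere. Together with (3.8), this bounds the $L^p$ norms of $[V]_N$ and $[W]_N$ by a constant times $\|[R]_1\|_p$, uniformly in $N$. Since $f=(V+W)/(2Z)$ and $|Z|\geqslant1-\chi$, another use of (3.6) yields

$$\|x_n-z\|_p\leqslant C\rho^n\big(\|x_0-z\|_p+\|x_1-z\|_p\big),\tag{3.9}$$

with $C$ independent of the starting points. In case (ii), $a_2=0$ and $a_1=1-\sqrt\delta$. Then (3.5) holds for every $\rho<1$ exceeding the right side of (3.4), which proves (ii).

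*Step 4: Perturbations.* The map $\Phi(u,v)=(T_{1/L}(u+\beta(u-v)),u)$ is Lipschitz on $L^p\times L^p$. By (3.9), some power $\Phi^N$ reduces the distance of every point to $(z,z)$ by a factor of at least $4$. For the general iteration put $\mathbf u_n=(x_n,x_{n-1})$ and $D_n=\|\mathbf u_n-(z,z)\|$. By (1.2),

$$\|\mathbf u_{n+1}-\Phi\mathbf u_n\|\leqslant o(1)(1+D_n).$$

In particular, $1+D_{n+1}\leqslant C(1+D_n)$. Comparing $N$ consecutive steps with $\Phi^N$ gives

$$D_{n+N}\leqslant\tfrac14D_n+o(1)(1+D_n),\tag{3.10}$$

and hence $D_n\to0$. □

Remark 3.2. If $x_0=z$ and $e_n=0$, the last term of (3.10) is $o(1)D_n$. The convergence in (i) is then exponential.

## 4. Lower bounds in signal recovery

**4.1. The construction.** We build a set $E$ and a Haar projection $P$ that do not depend on $p$, $\mu$ or $L$. All intervals below are closed on the left and open on the right.

Let $\mathcal D_0=\{[0,1)\}$. Given a disjoint family $\mathcal D_j$ of dyadic intervals, keep from each member its left part of relative length $(j+1)/(j+2)$. Split each kept part into its maximal dyadic subintervals, and call the resulting family $\mathcal D_{j+1}$. Put

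$$\Omega_j=\bigcup\mathcal D_j,\qquad E_j=\Omega_j\setminus\Omega_{j+1},\qquad E=\bigcup_{j\text{ odd}}E_j,\qquad\Delta_j=1_{\Omega_{j+1}}-\frac{j+1}{j+2}1_{\Omega_j}.$$

Then $|\Omega_j|=1/(j+1)$ and $|E_j|=1/((j+1)(j+2))$.

Let $\mathcal H_j$ consist of the dyadic intervals contained in a member of $\mathcal D_j$ but in no member of $\mathcal D_{j+1}$. These families are pairwise disjoint. The function $\Delta_j$ has mean zero on each member of $\mathcal D_j$ and is constant on each member of $\mathcal D_{j+1}$. Its expansion therefore involves only the nonconstant Haar functions whose intervals belong to $\mathcal H_j$.

Let $P\in\mathcal M$ be the projection that keeps $h_0$ and the Haar functions belonging to $\mathcal H_j$ for odd $j$. Then $P\Delta_j=\Delta_j$ for odd $j$, and $P\Delta_j=0$ for even $j$.

For $\xi\in\mathbb C$ define

$$\tau_0=0,\qquad\tau_1=1,\qquad(j+1)\tau_{j+2}=(j+2)\tau_j+\xi\tau_{j+1},\tag{4.1}$$

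$$F_N=\mathbf 1+\sum_{j<N,\ j\text{ odd}}(\tau_{j+2}+\xi\tau_{j+1})\Delta_j,\qquad G_N=\sum_{j<N,\ j\text{ even}}(\tau_{j+2}+\xi\tau_{j+1})\Delta_j.$$

Thus $PF_N=F_N$, $PG_N=0$ and $\int F_N=1$.

**Lemma 4.1.** *Let $p\neq2$ and $p_0=\min\{p,p'\}=2/(1+\eta)$.*

(i) *The function $W_N=(\xi^2+(1-\xi^2)1_E)F_N+\xi G_N$ vanishes outside $\Omega_N$. If $\xi=\eta$, then $\sup_N\|W_N\|_{p_0}<\infty$.*

(ii) *If $|\operatorname{Re}\xi|<\eta$, there is $\psi_\xi$ in complex $L^{p_0}$, real when $\xi$ is real, such that*

$$\int\psi_\xi=1,\qquad P\psi_\xi=\psi_\xi,\qquad P(1_E\psi_\xi)=-\frac{\xi^2}{1-\xi^2}\,\psi_\xi.$$

Proof. By (4.1), adding $(\tau_{j+2}+\xi\tau_{j+1})\Delta_j$ to the constant $\tau_j$ produces $\tau_{j+2}$ on $\Omega_{j+1}$ and $-\xi\tau_{j+1}$ on $E_j$. By induction, $F_N$ and $G_N$ take the values $\tau_N$ and $\tau_{N+1}$ on $\Omega_N$, the odd index belonging to $F_N$. On $E_j$, $j<N$, we get

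$$(F_N,G_N)=\begin{cases}(\tau_{j+1},-\xi\tau_{j+1}),&j\text{ even},\\(-\xi\tau_{j+1},\tau_{j+1}),&j\text{ odd}.\end{cases}$$

In both cases $W_N=0$ on $E_j$.

Two steps of (4.1) give

$$\binom{\tau_{j+2}}{\tau_{j+3}}=\left(I+\frac1j\begin{pmatrix}1&\xi\\\xi&1\end{pmatrix}+O(j^{-2})\right)\binom{\tau_j}{\tau_{j+1}}.$$

The constant matrix here is normal, with eigenvalues $1\pm\xi$. The whole factor therefore has Euclidean norm $1+(1+|\operatorname{Re}\xi|)/j+O(j^{-2})$. Multiplying over even $j$ yields

$$|\tau_j|=O\big(j^{(1+|\operatorname{Re}\xi|)/2}\big).$$

If $\xi=\eta$, then $|\tau_j|^{p_0}=O(j)$, which completes (i). If $|\operatorname{Re}\xi|<\eta$, then $|\tau_j|^{p_0}=O(j^\sigma)$ with $\sigma<1$. Since $|E_j|=O(j^{-2})$ and $|\Omega_N|=O(N^{-1})$, the sequence $F_N$ converges in $L^{p_0}$ to some $\psi_\xi$, and $W_N\to0$. Applying $P$ to $W_N$ and passing to the limit proves (ii). □

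Remark 4.1. For $c=1-2\cdot1_E$, the operator $Pc$ on $L^{p_0}$ has the eigenvalues $(1+\xi^2)/(1-\xi^2)$, $0<\xi<\eta$. By duality and Lemma 3.1, its spectral radius on $L^p$ is exactly $\gamma$. So $\gamma$ cannot be lowered in Lemmas 3.1 and 3.2.

Let $B_0$ be the operator of Assumption 3.1 (b) with $\phi_k=0$ when $Ph_k=h_k$, and with $\phi_k$ the indicator function of $\{0\}$ otherwise. All its resolvents equal $P$. Put $X_p=PL^p$. For $Ax=bx-d$ and $B=B_0$, problem (1.1) becomes

$$z\in X_p,\qquad P(bz)=Pd.\tag{4.2}$$

**4.2. The range of exponents.** The next theorem includes both endpoints of the range.

**Theorem 4.1.** *Let $p\neq2$ and $\eta\geqslant\sqrt\delta$. Put $b=L(\eta^2+(1-\eta^2)1_E)$, so that $\mu\leqslant b\leqslant L$. There is $d\in L^p$ for which* (4.2) *has no solution. If $p>2$, one can take $d=\mathbf 1$.*

Proof. Let $p>2$, and suppose that $z\in X_p$ and $P(bz)=\mathbf 1$. Use Lemma 4.1 (i) with $\xi=\eta$. Since $\langle z,G_N\rangle=0$,

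$$1=\langle\mathbf 1,F_N\rangle=\langle bz,F_N\rangle=L\langle z,W_N\rangle\leqslant C\|z1_{\Omega_N}\|_p\to0,$$

a contradiction.

Let $p<2$, and let $D$ be the operator $Pb$ on $X_p$. Its adjoint is $Pb$ on $X_{p'}$, which is not surjective by the first part. For $\varepsilon>0$, the operator $D+\varepsilon I$ is invertible by Theorem 3.1 (i), because $(L\eta^2+\varepsilon)/(L+\varepsilon)>\eta^2$. If $D$ were surjective, then $D^*$ would be bounded below, and the inverses of $D^*+\varepsilon I$ would stay bounded as $\varepsilon\to0$. This would make $D^*$ invertible, a contradiction. Take $d\in X_p\setminus DX_p$. □

For this problem, no run of Algorithm 3.1 with steps in a compact subset of $(0,\infty)$ converges in $L^p$, since its limit would solve (4.2). Theorems 3.1 and 4.1 together give the equivalence stated in the abstract.

**4.3. Step sizes and rates.** From now on $d=0$, so that $0$ is a solution, and $e_n=0$. Put

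$$b_-=\mu+(L-\mu)1_E,\qquad b_+=L-(L-\mu)1_E.$$

By Lemma 4.1, $P(b_\pm\psi_\xi)=\nu_\pm(\xi)\psi_\xi$, where

$$\nu_-(\xi)=\frac{\mu-\xi^2L}{1-\xi^2},\qquad\nu_+(\xi)=\frac{L-\xi^2\mu}{1-\xi^2}.$$

These numbers tend to $\mu_p$ and $L_p$ as $\xi\uparrow\eta$. For $p>2$, $A=b_\pm$ and $B=B_0$, it follows that

$$\langle T_ry,\psi_\xi\rangle=(1-r\nu_\pm(\xi))\langle y,\psi_\xi\rangle,\qquad y\in X_p.\tag{4.3}$$

**Theorem 4.2.** *Let $p\neq2$, $0\leqslant\mu<L$, $r_n=r>0$ and $B=B_0$. Suppose that either $A=b_-$ and $0<\theta<1-r\mu_p$, or $A=b_+$ and $0<\theta<rL_p-1$. There is $v\in X_p$, equal to $\mathbf 1$ if $p>2$, with the following properties.*

(i) $\|T_r^nv\|_p/\theta^n\to\infty$.

(ii) *Let $\theta\geqslant1$, and fix $\{\alpha_n\}$ as in Algorithm 3.1 and a bounded sequence $\{\varepsilon_n\}$. If $x_0=0$ and $x_1=Rv$ with $R$ large enough, then every run obeying* (1.3) *in the norm of $L^p$ satisfies $\liminf\|x_n\|_p^{1/n}>\theta$.*

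Proof. Choose $\xi\in(0,\eta)$ such that $\lambda=1-r\nu_\pm(\xi)$ satisfies $|\lambda|>\theta$. If $p>2$, let $v=\mathbf 1$ and $\ell(x)=\langle x,\psi_\xi\rangle$; all iterates then lie in $X_p$. If $p<2$, let $v=\psi_\xi$ and $\ell(x)=\int x$; all iterates then lie in $\mathbb Rv$. In both cases $\ell$ is bounded on $L^p$, $\ell(v)=1$, and $\ell\circ T_r=\lambda\ell$ on the subspace concerned. This proves (i).

For (ii), put $s_n=\ell(x_n)$. By (1.2) and (1.3),

$$|s_{n+1}|\geqslant(1-\alpha_n)|\lambda||s_n|-C_0,\qquad C_0=|\lambda|\,\|\ell\|\sup_n\varepsilon_n.\tag{4.4}$$

Let $\pi_n=\prod_{j=1}^{n-1}\big((1-\alpha_j)|\lambda|\big)$. Then $\pi_n^{1/n}\to|\lambda|>1$, and (4.4) gives

$$\frac{|s_n|}{\pi_n}\geqslant R-C_0\sum_{j\geqslant2}\frac1{\pi_j}.$$

The series converges, so the right side is positive for large $R$. □

Thus the rate $\Theta(r)$ and the bound $2/L_p$ in Theorem 3.1 are optimal; for $p=2$ this is already seen with constant $b$ and $B=0$. If $\eta>\sqrt\delta$, then $1-r\mu_p>1$ for all $r>0$. Every constant step can then fail, although the anchor is itself a solution. The same happens for soft thresholding.

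**Corollary 4.1.** *Let $p>2$, $Ax=1_Ex$ and $r_n=r\in(0,2)$. Let $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\varepsilon_n=o(\alpha_n)$. There are $R>0$ and bounded positive weights $\omega_k$, with $\inf\omega_k=0$, such that the following holds for $\phi_k(s)=\omega_k|s|$. Every run from $x_0=0$, $x_1=R\mathbf 1$ obeying* (1.3) *in $L^p$ tends to $0$ in $L^2$, while $\|x_n\|_p$ grows exponentially.*

Proof. For any weights, $\|x_{n+1}\|_2\leqslant(1-\alpha_n)(\|x_n\|_2+\varepsilon_n)$. Hence $\|x_n\|_2\to0$. The same inequality gives $\|x_n\|_2\leqslant C_1$ and $\|y_n\|_2\leqslant2C_1$, where $C_1=\max\{R,\sup\varepsilon_n/\alpha_n\}$.

Take $\omega_k=2^{-k}$ if $Ph_k=h_k$, and $\omega_k=2C_1/r$ otherwise. Thresholding at level $r\omega_k$ then removes every coefficient of $(1-r1_E)y_n$ outside the range of $P$. So $T_ry_n\in X_p$, and

$$\|T_ry_n-P(1-r1_E)y_n\|_p\leqslant r\sum_k2^{-k}\|h_k\|_\infty<\infty.$$

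Use the proof of Theorem 4.2 with $\mu=0$, $L=1$, $A=b_-$ and $\theta=1$. Inequality (4.4) still holds, with a larger $C_0$ independent of $R$. It remains to take $R$ large. □

**4.4. The size of the inertia.** Nonreal values of $\xi$ show that too much inertia destroys convergence, even inside the range of Theorem 3.1.

**Theorem 4.3.** *Let $p>2$, $0<\mu<L$, $A=b_-$, $B=B_0$, $r_n=1/L$ and $\beta_n=\beta\in(0,1)$. Suppose that for some $u\in(0,1)$,*

$$Q:=(1-\delta)(3\beta-1-2\beta u)-\frac\delta u>0\quad\text{and}\quad\eta>\frac{1-\beta+2\beta u}{\sqrt{2Q}}.\tag{4.5}$$

*If $x_0=0$ and $x_1=R\mathbf 1$ with $R>0$, then the iterates of Algorithm 3.1 decay exponentially in $L^2$ and grow exponentially in $L^p$.*

*Moreover, for every $\varepsilon>0$ there is $c_0>0$ such that* (4.5) *can be satisfied whenever*

$$1-\beta\leqslant c_0,\qquad\delta\leqslant c_0(1-\beta),\qquad\eta\geqslant(1+\varepsilon)\frac{1-\beta}{1+\beta}.$$

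Proof. The decay in $L^2$ follows from Remark 3.2 with $p=2$.

Let $w=\mathrm e^{-\mathrm i\omega}$, where $0<\omega<\pi/2$ and $\cos\omega=1-u$. Choose $\xi$ with $\xi^2=1-(1-\delta)Y(w)$, where $Y(w)=(1+\beta)w-\beta w^2$. Direct calculation gives

$$\operatorname{Re}\xi^2=-uQ,\qquad\operatorname{Im}\xi^2=(1-\delta)(1-\beta+2\beta u)\sin\omega>0.$$

Since $\sin\omega\leqslant\sqrt{2u}$ and $|\operatorname{Im}\xi|\geqslant\sqrt{uQ}$,

$$|\operatorname{Re}\xi|=\frac{\operatorname{Im}\xi^2}{2|\operatorname{Im}\xi|}\leqslant\frac{1-\beta+2\beta u}{\sqrt{2Q}}<\eta.$$

Move $w$ slightly into the open unit disc, keeping $|\operatorname{Re}\xi|<\eta$ and $\xi^2\notin\mathbb R$. Then

$$\lambda:=1-\frac{\nu_-(\xi)}L=\frac{1-\delta}{1-\xi^2}=\frac1{Y(w)}$$

is not real, and $1/w$ is a root of

$$\zeta^2=\lambda\big((1+\beta)\zeta-\beta\big).\tag{4.6}$$

By (4.3), the numbers $s_n=\langle x_n,\psi_\xi\rangle$ satisfy $s_0=0$, $s_1=R$ and

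$$s_{n+1}=(1-\alpha_n)\lambda\big((1+\beta)s_n-\beta s_{n-1}\big).\tag{4.7}$$

We show that this solution follows the larger root of (4.6). Choose $\sigma$ with $\sigma^2=\lambda$ and $\operatorname{Im}\sigma>0$. The ratios $q_n=s_{n+1}/(\sigma s_n)$ satisfy

$$q_1=(1-\alpha_1)(1+\beta)\sigma,\qquad q_n=(1-\alpha_n)\big((1+\beta)\sigma-\beta/q_{n-1}\big).$$

By induction they are well defined and $\operatorname{Im}q_n>0$. Write the roots of (4.6) as $\sigma q_\pm$, with $|q_+|\geqslant|q_-|$. Then $q_+q_-=\beta$, and

$$0<\operatorname{Im}(q_++q_-)=\big(1-\beta/|q_+|^2\big)\operatorname{Im}q_+.$$

Hence $|q_+|>|q_-|$ and $\operatorname{Im}q_+>0>\operatorname{Im}q_-$. Lemma 2.3 now forces $q_n\to q_+$. Therefore $|s_n|^{1/n}\to|\sigma q_+|\geqslant1/|w|>1$. Since $|s_n|\leqslant\|\psi_\xi\|_{p'}\|x_n\|_p$, the exponential growth follows.

For the last assertion take $u=\sqrt{\delta(1-\beta)}$. As $1-\beta$ and $\delta/(1-\beta)$ tend to $0$, we have $Q\to2$ and $u/(1-\beta)\to0$. The ratio of the bound in (4.5) to $(1-\beta)/(1+\beta)$ thus tends to $1$. □

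Remark 4.2. (a) The last assertion is compatible with $\eta<\sqrt\delta$. For example, take $\delta=(1-\beta)^{3/2}$ and $\eta=(1+\varepsilon)(1-\beta)/(1+\beta)$, with $\beta$ close to $1$.

(b) The iterates in Theorem 4.3 are proportional to $R$. If $\varepsilon_n>0$, $\varepsilon_n^{1/n}\to1$ and $R$ is small, they obey (1.3) in the norm of $L^2$ for all $n$. So the $L^2$ safeguard of [8, Theorem 4.3] cannot replace the $L^p$ safeguard in Theorem 3.1.

(c) Let $p>2$, $\alpha_n=0$ and $\beta=(1-\sqrt\delta)/(1+\sqrt\delta)$. For real $\xi\in(0,\eta)$ and $\lambda=(1-\delta)/(1-\xi^2)$, the roots of (4.6) are $\zeta_\pm=(1-\sqrt\delta)/(1\mp\xi)$. Then (4.7) gives $s_n=R(\zeta_+^n-\zeta_-^n)/(\zeta_+-\zeta_-)$. Letting $\xi\uparrow\eta$, we get $\liminf\|x_n\|_p^{1/n}\geqslant(1-\sqrt\delta)/(1-\eta)$. Hence, for $p>2$, the bound (3.4) is attained whenever its second term is the larger one.

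## 5. Numerical example

We evaluate the theorems for least squares problems with $L=1$ and $\mu=0.01$, so that the sensor gain lies between $0.1$ and $1$. The admissible exponents are $20/11<p<20/9$.

Take $p=2.2$ and $r_n=1$. Then $\eta=1/11$, $\Lambda=6/5$, $\mu_p=0.00175$ and $L_p=1.00825$. For $\beta=0.9$ and $u=0.02$ we have $Q=1.14736$ and $0.136/\sqrt{2Q}<0.09<\eta$, so (4.5) holds. Table 1 lists the consequences. The two rates refer to $\alpha_n=0$ and $e_n=0$.

| Constant inertia | Behavior in $L^{2.2}$ | Source |
|---|---|---|
| $\beta=0$ | worst-case linear rate $0.99825$ | Theorems 3.1, 4.2 |
| $\beta=9/11$ | worst-case linear rate $0.99$ | Theorem 3.2, Remark 4.2 (c) |
| $0\leqslant\beta<5/6$ | convergence for every problem | Theorem 3.2 |
| $\beta=0.9$ | exponential divergence for $A=b_-$, $B=B_0$ | Theorem 4.3 |

Table 1. The effect of inertia for $p=2.2$ and $\mu/L=0.01$.

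Remark 5.1. In the Hilbert space experiments of [8], performance improves as $\beta$ increases to $0.9$. Table 1 shows that this trend need not persist when the error is measured in $L^p$. We have not settled the borderline step $r=2/L_p$, or the exact inertia threshold outside the asymptotic regime of Theorem 4.3.
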